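# Optimal embedding dimension for metric and similarity learning with many labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structured deep ReLU network of Zhou, Wang and Zhou uses one sub-network per label and compares two inputs by an inner product. We determine how far the number $s$ of sub-networks can be reduced, uniformly in the number of labels. Let $p$ be the input dimension, $r$ the smoothness and $\theta$ the noise exponent. When a ReLU network of moderate size compares the two embeddings, the optimal approximation error is $s^{-(\theta+1)\kappa}$ up to logarithmic factors, where $\kappa=\max\{\frac12+\frac rp,\,1+\frac r{2p}\}$. For $r\ge p$ the inner product attains this rate, with upper and lower bounds that match up to constants. For large $p/r$ and $\theta$, every bilinear comparison needs almost quadratically more sub-networks, although the true metric is itself a thresholded inner product. This separation rests on a new sign-rank lower bound for probability vectors.

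## 1 Introduction

Let $\rho$ be a distribution on $\mathcal X\times\{1,\dots,m\}$, where $\mathcal X=[0,1]^p$. Put $\tau(y,y')=1$ if $y=y'$ and $\tau(y,y')=-1$ otherwise. A *metric* is a measurable function $d:\mathcal X^2\to\mathbb R$. Its risk on two independent observations is
$$\mathcal E(d)=\mathbb E\big(1+\tau(Y,Y')d(X,X')\big)_+ .$$
Write $P_x=(p_1(x),\dots,p_m(x))$ for the conditional label probabilities, and set $\eta(x,x')=\langle P_x,P_{x'}\rangle$. Zhou, Wang and Zhou [1] showed that the risk is minimized by the true metric $d_\rho=\operatorname{sgn}(1-2\eta)$. They approximate it by
$$F_t\Big(1-2\sum_{i=1}^m\phi\big(h_i(x),h_i(x')\big)\Big),\qquad F_t(u)=\max\{-1,\min\{1,u/t\}\}.\tag{1.1}$$
Here the sub-network $h_i$ approximates $p_i$, and $\phi$ approximates multiplication. They obtain the learning rate $n^{-\frac{(\theta+1)r}{p+(\theta+2)r}}$, up to logarithms and a constant depending on $m$.

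Metric learning is often used when $m$ is too large to allow one output per label. This raises two questions about (1.1). How many sub-networks are needed for a given accuracy? Is the inner product the best *head*, that is, the best way to combine their outputs? We study both through the approximation error, which bounds the excess risk from below for every algorithm and every sample size.

Statistical work on similarity learning, such as [2, 3], concerns mainly the estimation error. Embedding dimension has been studied for finite relations, using counting [4–7], random projection and packing [5, 8]. These results involve no smoothness or Tsybakov condition. Limitations of inner-product encoders have been proved for approximating the *values* of a score [9–11]. As observed in [9], correct decisions may be possible without accurate values. Only signs matter for our problem, so we need sign-rank bounds, for which few methods are available [12].

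Our contributions are the following.

- With $s$ sub-networks in place of $m$, the network (1.1) has approximation error $O(s^{-(\theta+1)(1/2+r/p)})$, with a constant independent of $m$. For $r\ge p$, no bilinear head improves on this by more than a constant factor (Theorems 1 and 3).
- For ReLU heads, we find the optimal exponent for all $p,r,\theta$. It equals $(\theta+1)\kappa$, where
$$\kappa=\tfrac12+\tfrac rp\ \ \text{ if } r\ge p,\qquad \kappa=1+\tfrac r{2p}\ \ \text{ if } r<p$$
(Theorems 2 and 3).
- If $p/r$ and $\theta$ are large in terms of $\delta>0$, no bilinear head has exponent above $(\theta+1)(\frac12+\delta)$ (Theorem 4). To prove this, we show that thresholding inner products of probability vectors with gap $t$ can require sign-rank $t^{-2+o(1)}$ (Theorem 5).

Section 2 establishes the optimal rates, Section 3 treats bilinear heads, and Section 4 concludes.

## 2 Approximation analysis with few sub-networks

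### 2.1 Assumptions and hypothesis spaces

We use the two assumptions of [1], with $r\in\mathbb N$ and $\theta>0$.

**Assumption 1.** Each $p_i$ and its partial derivatives up to order $r$ have $L^\infty$ norm at most $1$.

**Assumption 2 (Tsybakov's noise condition).** $\Pr\{|\eta(X,X')-1/2|\le t\}\le C_\theta t^\theta$ for all $t>0$.

Let $\mathcal P$ consist of all distributions that satisfy both assumptions, with any finite number of labels. For a hypothesis space $\mathcal H$, define
$$\mathcal A(\mathcal H)=\sup_{\rho\in\mathcal P}\ \inf_{d\in\mathcal H}\ \{\mathcal E(d)-\mathcal E(d_\rho)\}.$$
The lower bounds assume that $C_\theta$ exceeds a constant depending on $p,r,\theta$. In this section, $c$ and $C$ denote positive constants depending only on $p,r,\theta,C_\theta$. All theorems are stated for sufficiently large $s$.

Let $h:\mathcal X\to[0,1]^s$ and $f,g:\mathcal X\to\mathbb R^s$ range over measurable maps. We consider three spaces.

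- **Product head.** $\mathcal H_s$ consists of the metrics $F_t(1-2\langle h(x),h(x')\rangle)$ with $t>0$.
- **Bilinear heads.** $\mathcal B_s$ consists of the metrics $F(\langle f(x),g(x')\rangle)$ with $F$ monotone. Thus $\mathcal H_s\subset\mathcal B_s$, and the distance model $\|f(x)-f(x')\|_2-b$ lies in $\mathcal B_{s+2}$.
- **ReLU heads.** $\mathcal G_s$ consists of the metrics $G(f(x),g(x'))$, where $G$ is a ReLU network with affine output, at most $s^2$ nonzero weights and units, and depth at most $\log^2s$.

Some restriction on $G$ is necessary, since otherwise $f(x)=g(x)=x$ would suffice. The size of the sub-networks is unrestricted. Our upper bounds use bounded continuous heads, so by dominated convergence they remain valid for ReLU sub-networks. For the same reason, Theorem 1 remains valid with a sufficiently accurate $\phi$ in place of the exact product.

Write $\Gamma=2\eta-1$, and use the convention $\operatorname{sgn}0=0$.

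**Lemma 1.** (a) Every metric satisfies $\mathcal E(d)-\mathcal E(d_\rho)\ge\mathbb E\big[|\Gamma|\mathbf 1_{[d\Gamma\ge0]}\big]$.

(b) Suppose Assumption 2 holds. Let $\hat\eta$ be a random function with $\mathbb E|\hat\eta(x,x')-\eta(x,x')|^{\theta+2}\le t^{\theta+2}$ for all $x,x'$. Then some realization of $d=F_t(1-2\hat\eta)$ has excess risk at most $Ct^{\theta+1}$.

**Proof.** The conditional risk of a value $u$ is at least $1+\Gamma u$, with equality for $|u|\le1$. Its minimum is $1-|\Gamma|$. This gives (a).

In (b), the conditional excess risk is at most $2|\Gamma|$. It vanishes when $|\Gamma|\ge2t$ and $|\hat\eta-\eta|\le|\Gamma|/4$. By Markov's inequality, the expected excess risk is at most
$$2\,\mathbb E\big[|\Gamma|\min\{1,(4t/|\Gamma|)^{\theta+2}\}\big]\le C\sum_{i\ge0}(2^it)^{\theta+1}2^{-i(\theta+2)}\le Ct^{\theta+1},$$
where we applied Assumption 2 on dyadic ranges of $|\Gamma|$. ∎

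### 2.2 Structured networks with $s$ sub-networks

**Main idea of the construction.** We first interpolate $P_x$ from $k$ landmark points. Smoothness makes the residual small in $\ell^\infty$, and the simplex constraint keeps it bounded in $\ell^1$. Its $\ell^2$ norm is therefore small for every $m$. We then compress the residual by random projection or by sampling.

**Lemma 2.** Suppose Assumption 1 holds, and let $k\ge r^p$. There are at most $k$ points $x_j$ and measurable functions $\lambda_j$, with $\sum_j|\lambda_j(x)|\le C$, such that $R_x=P_x-\sum_j\lambda_j(x)P_{x_j}$ satisfies
$$\|R_x\|_1\le C,\qquad\|R_x\|_2^2\le Ck^{-r/p}\qquad(x\in\mathcal X).$$

**Proof.** Divide $\mathcal X$ into $\lfloor k^{1/p}/r\rfloor^p$ equal cubes. On each cube, use tensor-product Lagrange interpolation on a rescaled copy of a fixed grid of $r^p$ nodes. The interpolation weights have bounded absolute sum, which gives the $\ell^1$ bound. They reproduce polynomials of degree less than $r$, so Taylor's theorem gives $\|R_x\|_\infty\le Ck^{-r/p}$. Finally, $\|R_x\|_2^2\le\|R_x\|_1\|R_x\|_\infty$. ∎

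**Theorem 1 (Product head).** $\mathcal A(\mathcal H_s)\le Cs^{-(\theta+1)(1/2+r/p)}$.

**Proof.** Apply Lemma 2 with $k=\lfloor s/4\rfloor$. Let $\Pi$ be the orthogonal projection onto the span of the $P_{x_j}$, and put $Q_x=P_x-\Pi P_x$. Then $\|Q_x\|_2\le\|R_x\|_2$.

Let $W$ be a $k\times m$ matrix with independent $N(0,1/k)$ entries. Using orthonormal coordinates on the range of $\Pi$, define
$$f(x)=(\Pi P_x,WQ_x)\in\mathbb R^{2k},\qquad\hat\eta(x,x')=\langle f(x),f(x')\rangle.$$
The error $\hat\eta-\eta$ is an average of $k$ independent centered variables, each with $L^{\theta+2}$ norm at most $C\|Q_x\|_2\|Q_{x'}\|_2$. By the Marcinkiewicz–Zygmund inequality, Lemma 1(b) applies with $t=Ck^{-1/2-r/p}$.

Fix the realization given by that lemma. For small $\epsilon>0$, the map
$$h(x)=\sqrt{\frac{1/2-\epsilon^2}{4k}}\;\mathbf 1+\epsilon\big(f(x),-f(x)\big)$$
takes values in $[0,1]^{4k}$ and satisfies $1-2\langle h(x),h(x')\rangle=2\epsilon^2(1-2\hat\eta)$. Hence $F_t(1-2\hat\eta)\in\mathcal H_s$. ∎

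For $r<p$ we can do better with the coordinated sampling estimator of Estan and Naughton [13]; see also [14]. We also use Yarotsky's multiplication network [15]. On a fixed square, it approximates $uv$ within $\epsilon$, has size and depth $O(\log(1/\epsilon))$, and vanishes when $uv=0$.

**Theorem 2 (ReLU heads).** $\mathcal A(\mathcal G_s)\le C(s/\log s)^{-(\theta+1)\kappa}$.

**Proof.** Put $k=\lfloor s/\log s\rfloor$, and let $\phi$ have accuracy $k^{-2-\kappa}$. We construct $\hat\eta$ satisfying Lemma 1(b) with $t=Ck^{-\kappa}$. It uses $O(k)$ outputs and a head of size $O(k^2\log k)$ and depth $O(\log k)$, so the resulting metric lies in $\mathcal G_s$.

If $r\ge p$, take $f$ from Theorem 1, clip its coordinates to $[-1,1]$, and multiply using $\phi$. For a given pair, clipping has an effect with probability at most $4ke^{-k/2}$. The error is $O(k)$ on that event, so the moment bound is preserved.

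Now let $r<p$. We have
$$\eta(x,x')=\sum_j\Big(\lambda_j(x)\langle P_{x_j},P_{x'}\rangle+\langle R_x,P_{x_j}\rangle\lambda_j(x')\Big)+\langle R_x,R_{x'}\rangle.$$
The sum consists of at most $2k$ products of bounded outputs, which we compute using $\phi$. Splitting the residuals into positive and negative parts leaves four inner products $\langle u,v\rangle$. In each of them, $u=u(x)$ and $v=v(x')$ are nonnegative and satisfy the bounds of Lemma 2.

Draw independent uniform variables $U_1,\dots,U_m\in[0,1]$, shared by all inputs. Put $S(u)=\{i:U_i<ku_i\}$ and
$$T=\sum_{i\in S(u)\cap S(v)}\max\{u_iv_i,\ u_i/k,\ v_i/k\}.$$
Index $i$ is included with probability $\pi_i=\min\{1,ku_i,kv_i\}$ and then contributes $u_iv_i/\pi_i$. Hence $\mathbb ET=\langle u,v\rangle$. If $0<\pi_i<1$, this contribution equals $\max\{u_i,v_i\}/k$. Hoeffding's inequality therefore gives
$$\|T-\langle u,v\rangle\|_{L^{\theta+2}}\le Ck^{-1}\big(\|u\|_2^2+\|v\|_2^2\big)^{1/2}\le Ck^{-1-r/(2p)}.$$

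The embedding lists the pairs $(i,u_i)$ for $i\in S(u)$, truncated or padded with $(0,0)$ to a fixed length $Ck$. Since $\mathbb E|S(u)|\le k\|u\|_1$, truncation has probability at most $e^{-ck}$ if $C$ is large. Every subsum of $T$ is bounded by a constant, so the moment bound is again preserved.

For each of the $O(k^2)$ pairs of list entries, the head computes
$$\Big(\max\{\phi(u_i,v_{i'}),\ u_i/k,\ v_{i'}/k\}-C'|i-i'|\Big)_+,$$
where the constant $C'$ exceeds every possible value of the maximum. Only matching indices contribute. Adding these terms computes the truncated $T$ within $Ck^{-\kappa}$. ∎

### 2.3 Lower bounds

The next lemma turns a finite sign matrix into a distribution in $\mathcal P$.

**Lemma 3.** Let $u_1,\dots,u_N,v_1,\dots,v_N$ be probability vectors of a common length, with entries at most $N^{-r/p}$. Suppose that $\beta\in[0,1]$ and $|\langle u_a,v_b\rangle-\beta|\ge t>0$ for all $a,b$. Put $\Sigma_{ab}=\operatorname{sgn}(\beta-\langle u_a,v_b\rangle)$.

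Assume that, for every $d\in\mathcal H$ and all points $x_a,x'_b\in\mathcal X$, the matrix $(\operatorname{sgn}d(x_a,x'_b))$ differs from $\Sigma$ in at least $\gamma N^2$ entries. Then $\mathcal A(\mathcal H)\ge c\gamma t^{\theta+1}$.

**Proof.** Call the sets where the first coordinate is at most $1/3$, and at least $2/3$, the left and right slabs. Place $N$ cubes of side $N^{-1/p}/6$, with disjoint interiors, in each slab. Choose smooth $[0,1]$-valued bumps $\psi_a$ on the left cubes and $\psi'_b$ on the right cubes. Each bump equals $1$ on the concentric cube of half the side and has derivatives up to order $r$ bounded by $CN^{r/p}$.

The uniform probability vector $o$ also has entries at most $N^{-r/p}$. Hence every coordinate of the probability vector
$$V(x)=o+\sum_a\psi_a(x)(u_a-o)+\sum_b\psi'_b(x)(v_b-o)$$
has Sobolev norm at most $C$.

Add three labels and let $\pi(\zeta)=\frac16(2+2\zeta,2-\zeta,2-\zeta)$, so that $\langle\pi(\zeta),\pi(\zeta')\rangle=(2+\zeta\zeta')/6$. Define
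$$P_x=\big((1-\epsilon)\pi(\zeta(x)),\ \epsilon V(x)\big).$$
Here $\zeta(x)$ moves, by a fixed smooth step function, from $\zeta_0=1+\lambda$ on the left slab to $\zeta_1$ on the right slab, where
$$(1-\epsilon)^2(2+\zeta_0\zeta_1)/6+\epsilon^2\beta=1/2.$$
As $\epsilon\to0$, we have $\zeta_1\to1/(1+\lambda)$ uniformly in $\beta$. Fix a small $\lambda>0$ and then a small $\epsilon>0$, both depending only on $p,r$. Then Assumption 1 holds, and pairs in the same slab satisfy $|\eta-1/2|\ge c_1>0$. Between the $a$th left inner cube and the $b$th right inner cube,
$$\eta-1/2=\epsilon^2(\langle u_a,v_b\rangle-\beta).$$

Spread mass $\omega=t^\theta/2$ uniformly over the left inner cubes, and mass $1-\omega$ uniformly over the right ones. Pairs from different slabs have probability at most $t^\theta$ and satisfy $|\eta-1/2|\ge\epsilon^2t$. Thus Assumption 2 holds whenever $C_\theta\ge\min\{\epsilon^2,c_1\}^{-\theta}$.

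Choose one uniform point in each inner cube and average the hypothesis over these points. Lemma 1(a) then bounds the excess risk of every $d\in\mathcal H$ from below by $2\epsilon^2t\,\omega(1-\omega)\gamma$. ∎

Splitting each coordinate into $K$ equal parts divides all entries and all inner products by $K$. We use this operation to meet the entry bound in Lemma 3.

**Lemma 4.** If $N$ is a power of two, every $\Sigma\in\{\pm1\}^{N\times N}$ has a representation as in Lemma 3 with $t\ge cN^{-\kappa}$.

**Proof.** Let $k$ divide $N$. We use a standard estimate of Kashin type [16]: some $A\in\{\pm1\}^{k\times256k}$ satisfies $\|A^\top y\|_1\ge64k\|y\|_2$ for all $y$. Indeed, a random sign vector $\xi$ has $\mathbb E|\langle\xi,y\rangle|\ge1/\sqrt3$ for unit $y$. By symmetrization and contraction, the average over $256k$ independent columns has expected uniform deviation at most $4\sqrt{k/(256k)}=1/4$.

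By duality, $A[-1,1]^{256k}$ contains the Euclidean ball of radius $64k$, and hence contains $\sqrt k\{\pm1\}^k$. Let $\tilde v_b$ be the rows of the block-diagonal matrix made of $N/k$ copies of $A$. There are then vectors $\tilde u_a\in[-1,1]^{256N}$ with $\langle\tilde u_a,\tilde v_b\rangle=-\sqrt k\,\Sigma_{ab}$. The probability vectors
$$u_a=\frac{(\mathbf 1+\tilde u_a,\ \mathbf 1-\tilde u_a)}{512N},\qquad v_b=\frac{((\tilde v_b)_+,\ (-\tilde v_b)_+)}{256k}$$
have entries at most $1/k$ and satisfy
$$\langle u_a,v_b\rangle=\frac1{512N}-\frac{\Sigma_{ab}}{2^{17}N\sqrt k}.$$
If $r\le p$, take $k$ to be the least power of two with $k\ge N^{r/p}$. If $r>p$, take $k=N$ and split each coordinate into $\lceil N^{r/p-1}\rceil$ parts. ∎

**Theorem 3 (Lower bounds).** For all $p,r,\theta$,
$$\mathcal A(\mathcal B_s)\ge cs^{-(\theta+1)\kappa},\qquad\mathcal A(\mathcal G_s)\ge c(s\log^5s)^{-(\theta+1)\kappa}.$$

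**Proof.** We use counting as in [4–6]. Consider the matrices $(\operatorname{sgn}d(x_a,x'_b))$ with zeros replaced by $+1$, which cannot increase the number of errors. A uniformly random $\Sigma$ lies within Hamming distance $N^2/4$ of a given pattern with probability at most $e^{-N^2/8}$. So if there are fewer than $e^{N^2/8}$ patterns, Lemmas 3 and 4 apply with $\gamma=1/4$. They give the lower bound $cN^{-(\theta+1)\kappa}$.

For $\mathcal B_s$, monotonicity of $F$ makes each pattern the strict sign pattern of a matrix of rank at most $s+1$. By Warren's theorem [17], $n_1$ quadratics in $n_2\le n_1$ variables have at most $(8en_1/n_2)^{n_2}$ strict sign patterns. Taking $n_1=N^2$ and $n_2=2N(s+1)$ shows that a power of two $N\asymp s$ suffices.

For $\mathcal G_s$, there are $e^{O(s^2\log s)}$ possible wiring diagrams. Fix one, and prepend a layer that maps the one-hot encodings of $a,b$ to their embeddings. This gives an architecture with $W=O(Ns+s^2)$ parameters and depth $L=O(\log^2s)$. Its VC-dimension is $O(WL\log W)$ [18]. For $N\asymp s\log^5s$, Sauer's lemma bounds the total number of patterns by $e^{O(Ns\log^4s)}=e^{o(N^2)}$. ∎

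**Remark.** For $r\ge p$, Theorems 1 and 3 show that the product head needs exactly $\Theta\big(\varepsilon^{-\frac{2p}{(\theta+1)(p+2r)}}\big)$ sub-networks to reach accuracy $\varepsilon$. For all $p,r$, an algorithm with a bilinear head can attain the learning rate of [1] uniformly in $m$ only if $s\gtrsim n^{\frac{r}{\kappa(p+(\theta+2)r)}}$, up to logarithms.

## 3 Limitations of bilinear heads

For $r<p$, the exponent in Theorem 1 falls short of the optimum. We now show that, in high dimension and under low noise, this loss is unavoidable for all bilinear heads.

**Theorem 4 (Separation).** For every $\delta\in(0,1)$ there is $\Lambda$ such that, whenever $\theta\ge\Lambda$ and $p\ge\Lambda r$,
$$\mathcal A(\mathcal B_s)\ge cs^{-(\theta+1)(1/2+\delta)},$$
where $c>0$ does not depend on $s$.

In this regime, a ReLU head reaches accuracy $\varepsilon$ with $s_0=\varepsilon^{-1/(\theta+1)}$ sub-networks. A bilinear head needs $\Omega(s_0^{2/(1+2\delta)})$.

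The *sign-rank* of a sign matrix is the least rank of a real matrix with strictly those signs. Theorem 4 follows from the next result.

**Theorem 5 (Sign-rank of probability vectors).** For every $\delta\in(0,1)$ there is $C_\delta$ such that the following holds for large $s$. There are $N\le s^{C_\delta}$, probability vectors $u_1,\dots,u_N,v_1,\dots,v_N$, and $\beta\in[0,1]$ such that
$$|\langle u_a,v_b\rangle-\beta|\ge s^{-1/2-\delta}\quad\text{for all }a,b,$$
and $(\operatorname{sgn}(\langle u_a,v_b\rangle-\beta))$ has sign-rank greater than $s$.

**Proof of Theorem 4.** Apply Theorem 5 with $s+1$ and $\delta/3$, and put $C_0=C_{\delta/3}$. Split each coordinate into $\lceil N^{r/p}\rceil$ parts. Every $d\in\mathcal B_s$ gets at least one sign wrong. Thus Lemma 3 applies with
$$\gamma=N^{-2}\ge cs^{-2C_0},\qquad t\ge cs^{-1/2-\delta/3-C_0r/p}.$$
It suffices to take $\Lambda=6C_0/\delta$. ∎

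**Remark.** Random projection gives sign-rank $O(t^{-2}\log N)$ at gap $t$ [5], so the exponent in Theorem 5 is optimal. For Euclidean unit vectors, a lower bound of order $t^{-2}$ follows simply by shattering. Probability vectors are more restricted: they have the sampling sketches of Theorem 2, with about $1/t$ entries. Forster's average-margin bound (see [12]) also gives at most $O(1/t)$.

**Main idea of the proof.** We threshold an integer-valued inner product $Z$. For any low-rank matrix $K$ with the right signs, the moments of $K$ on the levels $Z=z$ turn out to be almost polynomial in $z$. This forces $K$ to be small near the threshold. A rank inequality then makes it small on all the levels considered, which is a contradiction.

As in Razborov and Sherstov [21], we combine Forster's normalization [19] with a variant of the pattern matrix method [20]. The distributions on the levels adapt a moment-matching idea of Sherstov [22]. The rank inequality is the trace bound familiar from perturbed identity matrices [23]. The new ingredient is the following lemma.

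### 3.1 A moment lemma

**Lemma 5.** For every even $j_0\ge2$ and $\epsilon\in(0,1)$, there is an even $J=J(j_0,\epsilon)>j_0$ with the following property. Fix $D$, and let $q$ be sufficiently large in terms of $j_0,\epsilon,D$. Let $X_z$, for integers $|z|\le q$, be random variables such that:

- $zX_z\ge0$ and $\mathbb EX_z^J\le1$;
- for $1\le j\le J$, the function $z\mapsto\mathbb EX_z^j$ is uniformly within $q^{-2J}$ of a polynomial of degree at most $D$.

Then $\|X_1\|_{L^{j_0}}\le q^{-1+\epsilon}$.

**Proof.** Put $\gamma=\epsilon/6$. Choose a $C^2$ function $\psi:[0,1]\to[0,1]$ that vanishes on $[0,\gamma]$, is constant on $[1-\gamma,1]$, and satisfies $|\psi'|\le1-\gamma$ and $\psi(1)\ge1-4\gamma$. Let $G=\|\psi''\|_\infty$. Choose an even $J$ with
$$\log j_0\le\gamma\log J,\qquad(2+G)/\sqrt{\log J}<\gamma/2.$$
Suppose that the conclusion fails along a sequence $q\to\infty$.

*Passing to exponents.* Write the $j$th polynomial as $\sum_{i=0}^Dc_{j,i}(z/q)^i$. It is bounded by $2$ at the integers in $[-q,q]$, so its coefficients are bounded in terms of $D$. Along a subsequence, $-\log|c_{j,i}|/\log q$ converges to some $\alpha_{j,i}\in[0,\infty]$. For $y\in[0,1]$, define $\varphi_0=0$ and
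$$\varphi_j(y)=\min\Big\{2J,\ \min_i(\alpha_{j,i}+iy)\Big\}.$$
These functions are nonnegative, nondecreasing, concave and piecewise linear.

Take $z=\lceil q^{1-y}\rceil$. Outside a finite set of $y$, a single monomial dominates whenever $\varphi_j(y)<2J$. In that case,
$$\mathbb EX_{\pm z}^j=(1+o(1))\,c_{j,i}(\pm z/q)^i.$$
The sign condition forces $i\equiv j\pmod2$. Therefore
$$\varphi_j'(y+)\equiv j\pmod 2\qquad\text{whenever }y<1\text{ and }\varphi_j(y)<2J.\tag{3.1}$$
Outside the same finite set, $\max\{\mathbb EX_z^j,q^{-2J}\}=q^{-\varphi_j(y)+o(1)}$. The left side is log-convex in $j$, because $X_z\ge0$. By continuity in $y$,
$$\varphi_{j-1}+\varphi_{j+1}\le2\varphi_j\qquad(1\le j<J).\tag{3.2}$$

*A minimum principle.* Put $\chi_0=0$ and $\chi_j=j(1-\log j/\log J)$. Then $\chi_J=0$ and $0\le\chi_j\le j$. For $1\le j<J$, differentiation and the inequality $\log(1+u)\le u$ give
$$|\chi_{j+1}-\chi_j|\le1,\qquad0\le2\chi_j-\chi_{j-1}-\chi_{j+1}\le\frac2{j\log J}.\tag{3.3}$$
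We claim that $V_j=\varphi_j-\chi_j\psi$ is nonnegative for all $0\le j\le J$.

Otherwise, let $\mu<0$ be the minimum over $j$ and $y$. It is attained with $1\le j<J$ and $y\in[\gamma,1-\gamma]$, since each $V_j$ is nonnegative on $[0,\gamma]$ and nondecreasing on $[1-\gamma,1]$. By (3.2), (3.3) and $V_{j-1}(y)\ge\mu$, we have $V_{j+1}(y)\le\mu+2/(j\log J)$.

For $j'\in\{j,j+1\}$ and $|h|\le\gamma$, concavity of $\varphi_{j'}$ now gives
$$\mu\le V_{j'}(y+h)\le\mu+\frac2{j\log J}+hV_{j'}'(y+)+jGh^2.$$
Taking $h=\pm1/(j\sqrt{\log J})$ yields $|V_{j'}'(y+)|<\gamma/2$. Consequently,
$$|\varphi_{j+1}'(y+)-\varphi_j'(y+)|<\gamma+|\chi_{j+1}-\chi_j|\,|\psi'(y)|\le1.$$
On the other hand, $\varphi_j(y)<\chi_j\le j$, and (3.2) gives $\varphi_{j+1}(y)<2J$. By (3.1), the difference of the two derivatives is an odd integer. This contradiction proves the claim.

It follows that $\varphi_{j_0}(1)\ge j_0(1-\gamma)(1-4\gamma)>j_0(1-\epsilon)$. But
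$$\mathbb EX_1^{j_0}\le\sum_i|c_{j_0,i}|q^{-i}+q^{-2J}\le q^{-\varphi_{j_0}(1)+o(1)},$$
which contradicts the choice of the sequence. ∎

### 3.2 Proof of Theorem 5

Constants in this proof depend only on $\delta$. Put $\epsilon=\delta/10$. Define $j_0=2$ and $j_{\nu+1}=J(2j_\nu,\epsilon)$ for $0\le\nu<\lceil1/\epsilon\rceil$, and let $J_*$ be the last term. Choose a prime $q\in[s^{1/2+3\epsilon},2s^{1/2+3\epsilon}]$, and set
$$k=\lceil s^\epsilon\rceil,\qquad D=\lceil10J_*/\epsilon\rceil,\qquad L=D+1,\qquad M=q^{10J_*}.$$
For large $s$, we have $k<q\le s$. Both $k^{-D/2}$ and $1/M$ are at most $s^{-5J_*}$.

**Step 1: the matrix.** A row is a pair $a=(\alpha,\alpha')\in\mathbb Z_M^{4L}\times\mathbb Z_M^{4L}$. A column is a pair $b=(\iota,y)\in\{1,\dots,k\}^{4L}\times\mathbb Z_M^{4L}$. Let a bar denote the residue modulo $q$ in $\{0,\dots,q-1\}$. Define
$$w_i=\alpha_i+\alpha'_i\iota_i-y_i\in\mathbb Z_M,\qquad Z=\sum_{i\le L}\bar w_i+q\,\#\{i>L:w_i=0\}-2Lq.$$
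Our sign matrix is $\operatorname{sgn}(Z-1/2)$.

We first represent it by probability vectors. For fixed $i$ and a fixed value of $\iota_i$, the element $T=\alpha_i+\alpha'_i\iota_i$ depends only on the row. Then $\mathbf 1_{[w_i=0]}=\langle e_T,e_{y_i}\rangle$ for standard basis vectors $e_T,e_{y_i}$, and
$$\bar w_i/q+1=\bar T/q+(1-\bar y_i/q)+\mathbf 1_{[\bar T<\bar y_i]}.$$
The last indicator counts the intervals in the dyadic decomposition of $[0,\bar y_i)$ that contain $\bar T$. Hence both expressions are inner products of nonnegative vectors with $\ell^1$ norms $O(\log q)$.

The row concatenates its vectors over all $i$ and all $k$ values of $\iota_i$. The column fills only the blocks selected by $\iota$. This writes $Z/q+3L$ as an inner product of nonnegative vectors with $\ell^1$ norms $O(k\log q)$ and $O(\log q)$.

Divide by these common norm bounds. Put the missing mass on two new coordinates, one for rows and one for columns. We obtain probability vectors with
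$$\langle u_a,v_b\rangle=(Z+3Lq)/\Theta,\qquad\Theta=O(qk\log^2q).$$
With $\beta=(3Lq+1/2)/\Theta$, the gap is at least $1/(2\Theta)\ge s^{-1/2-\delta}$. The numbers of rows and columns are polynomial in $s$. Repeating columns makes the matrix square without changing its sign-rank, so it suffices to treat the original matrix.

Suppose its sign-rank is at most $s$. Forster's theorem [19] then provides unit vectors $f_a,g_b\in\mathbb R^s$ such that $K_{ab}=\langle f_a,g_b\rangle$ has the required signs and
$$\mathbb EK_{ab}^2\ge1/s\tag{3.4}$$
for independent uniform $a,b$.

**Step 2: moments depend on few coordinates.** Let $\Phi_j(w)=\mathbb E[K^j\mid w]$, and note that $w$ is uniform on $\mathbb Z_M^{4L}$. Let $\hat f$ be the Fourier transform of $f_a^{\otimes j}$ in $(\alpha,\alpha')$. Let $\hat g_\iota$ be the Fourier transform of $g_b^{\otimes j}$ in $y$. Then
$$\hat\Phi_j(\xi)=\mathbb E_\iota\big[\hat f(\xi,(\xi_i\iota_i)_i)\cdot\hat g_\iota(-\xi)\big].$$
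Nonzero differences of elements of $\{1,\dots,k\}$ are units modulo $M$. Thus $(\xi_i\iota_i)_i$ is uniform on $k^{|\xi|}$ values, where $|\xi|$ counts the nonzero coordinates of $\xi$. By Cauchy–Schwarz,
$$k^{|\xi|/2}|\hat\Phi_j(\xi)|\le\Big(\sum_{\xi'}\|\hat f(\xi,\xi')\|^2\Big)^{1/2}\Big(\mathbb E_\iota\|\hat g_\iota(-\xi)\|^2\Big)^{1/2}.$$
A second application of Cauchy–Schwarz and Parseval's identity give $\sum_\xi k^{|\xi|/2}|\hat\Phi_j(\xi)|\le1$. Hence $\Phi_j$ is uniformly within $k^{-D/2}\le s^{-5J_*}$ of a sum of functions, each depending on at most $D$ coordinates.

**Step 3: distributions on the levels.** For $0\le l\le3L$, let $\pi_l$ be the uniform law of $w$ conditioned on exactly $l$ of its last $3L$ coordinates being zero.

For an integer $|z|\le Lq$, define $\mu_z$ as follows. Draw $w_1,\dots,w_L$ uniformly subject to $\sum_{i\le L}\bar w_i\equiv z\pmod q$. Set
$$l=2L+\Big(z-\sum_{i\le L}\bar w_i\Big)\Big/q\ \in\{0,\dots,3L\},\tag{3.5}$$
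and draw the remaining coordinates as under $\pi_l$. Finally, draw $(a,b)$ uniformly given $w$. Under $\mu_z$ we have $Z=z$. Put
$$S_j(z)=\mathbb E_{\mu_z}K^j,\qquad B_j=\max_{|z|\le Lq}\|K\|_{L^j(\mu_z)}.$$

Consider a function of $D_1$ of the first $L$ coordinates and $D_2$ of the others, where $D_1+D_2\le D$. Averaging over the latter gives a polynomial in $l$ of degree at most $D_2$. After substituting (3.5), it becomes a polynomial in $z$ of degree at most $D$. Its coefficients are sums of functions of at most $D$ of $w_1,\dots,w_L$. Any $D$ of these variables are independent and uniform, whatever the value of $z$.

By Step 2, $S_j(z)$ is therefore within $s^{-5J_*}$ of a polynomial in $z$ of degree at most $D$. The same argument applies to $\mathbb E_{\pi_l}\Phi_j$ as a function of $l$.

**Step 4: $K$ is small at the threshold.** For $L\le l\le2L$, every $w$ in the support of $\pi_l$ has $|Z(w)|\le Lq$ and $\mu_{Z(w)}(w)=q\pi_l(w)$. Thus
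$$\mathbb E_{\pi_l}\Phi_2\le\frac1q\sum_{|z|\le Lq}S_2(z)\le(2L+1)B_2^2.$$
Polynomial interpolation extends this to $\mathbb E_{\pi_l}\Phi_2\le C(B_2^2+s^{-5J_*})$ for all $0\le l\le3L$. The uniform law is a mixture of the $\pi_l$, so (3.4) gives $B_2\ge1/s$ for large $s$.

The numbers $B_{j_\nu}$ are nondecreasing and lie in $[1/s,1]$. Hence some consecutive terms $j=j_\nu$ and $J=j_{\nu+1}$ satisfy $B_J\le s^\epsilon B_j$.

Let $X_z$ have the law of $K/B_J$ under $\mu_z$. Then $zX_z\ge0$ and $\mathbb EX_z^J\le1$. Its moments up to order $J$ are within $s^{J-5J_*}\le q^{-2J}$ of polynomials of degree at most $D$. Lemma 5, with $2j$ in place of $j_0$, yields
$$S_{2j}(1)^{1/(2j)}\le q^{-1+\epsilon}B_J\le s^{-1/2-\epsilon}B_j,\tag{3.6}$$
where we used $q^{1-\epsilon}\ge s^{1/2+2\epsilon}$.

**Step 5: the rank inequality.** We claim that
$$S_j(1+iq)\le s^{j/2}\big(S_{2j}(1)+D/M\big)^{1/2}\qquad(0\le i\le D).\tag{3.7}$$

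Sample from $\mu_1$, and choose a uniform $i$-element set $I$ of nonzero coordinates among the last $3L$. Condition on $I$ and on all row and column data outside $I$. What remains of $K^j$ is a matrix $H$, indexed by the row and column data in $I$. It satisfies $|H|\le1$ and $\operatorname{rank}H\le s^j$.

The data in $I$ are uniform conditioned on all coordinates of $w_I$ being nonzero. This event has probability at least $1-D/M$. So the uniform mean of $H^2$ exceeds its mean under this conditional law by at most $D/M$.

Redrawing these data conditioned on $w_I=0$ produces a sample from $\mu_{1+iq}$. The redrawn row data and column data each have uniform marginal law. Take a singular value decomposition of $H$ with respect to these uniform laws, with singular values $\lambda_\ell$. Applying Cauchy–Schwarz to each term gives
$$\big|\mathbb E[H\mid w_I=0]\big|\le\sum_\ell\lambda_\ell\le s^{j/2}\big(\mathbb E_{\rm unif}H^2\big)^{1/2}.$$
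Averaging over the conditioning and using Jensen's inequality proves (3.7).

**Step 6: contradiction.** Interpolate the polynomial from Step 3 at $1,1+q,\dots,1+Dq$. The Lagrange coefficients are bounded by a constant on $[-Lq,Lq]$. Since $j$ is even, (3.6) and (3.7) give
$$B_j^j\le C\max_{0\le i\le D}S_j(1+iq)+Cs^{-5J_*}\le Cs^{-\epsilon j}B_j^j+Cs^{-2J_*}.$$
Because $B_j^j\ge s^{-J_*}$, this is impossible for large $s$. ∎

## 4 Conclusion

Under the assumptions of [1], the number of sub-networks can be made independent of the number of labels. For ReLU heads, the optimal approximation exponent is $(\theta+1)\max\{\frac12+\frac rp,\,1+\frac r{2p}\}$. The product head of [1] attains it when $r\ge p$. When $p/r$ and $\theta$ are large, the product head is nearly optimal among bilinear heads, but a sampling head needs only about the square root as many sub-networks.

Two questions remain open. For fixed $r<p$ and $\theta$, we have not determined the exact exponent for bilinear heads. We have also not bounded the size of the individual sub-networks, or the resulting estimation error, uniformly in $m$.
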